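# Reachable Sets and a Third Law for Controlled Markovian Quantum Dynamics with Thermal Resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an $n$-level system whose Hamiltonian has spectral width $W>0$, under arbitrary unitary control and arbitrary Markovian thermal dissipation at temperature $0<T<\infty$. We determine the closed reachable set of every initial state in two cases: for detailed-balance generators and any Hamiltonian, and for all Markovian (enhanced) thermal operations when the Bohr frequencies are distinct. In both cases the reachable spectra form an explicit majorisation polytope.

For arbitrary Hamiltonians we prove that thermal operations obey an inequality between the probability flows into and out of any subspace. It yields a third law that holds regardless of time, work and bath size. Starting from equilibrium, unitaries and Markovian thermal operations (in the Lie-semigroup sense) cannot prepare a pure state with error below $e^{-W/T}/(n+3)$. For $W\ge T$, suitable Hamiltonians attain this bound up to a universal factor. For Markovian enhanced thermal operations the least error is still positive, but for equidistant levels and $W\ge T$ it is $e^{-\Theta(nW/T)}$ as $n\to\infty$. For Markovian Gibbs-preserving maps it is zero.

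## 1. Introduction

Which states can be prepared by combining coherent control with memoryless contact to a heat bath? Vom Ende, Malvetti, Dirr and Schulte-Herbrüggen [23] gave this question a precise form. They defined Markovian counterparts of thermal operations ($\mathsf{TO}$), enhanced thermal operations ($\mathsf{EnTO}$) [8] and Gibbs-preserving maps ($\mathsf{Gibbs}$) as Lie semigroups. They then bounded the reachable sets of a toy model with diagonal states, permutation controls and one dissipator on equidistant levels. Their outlook asks for the reachable sets when *all* unitaries and *all* generators of one of these classes are allowed. That problem is the subject of this article.

Two known cases frame it.

1. With memory there is no cooling limit. Unitaries and non-Markovian thermal operations approach the ground state arbitrarily well [3].
2. Without memory a qubit cannot be made purer than both its initial state and its Gibbs state, cf. [10, 14].

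We show that beyond qubits the answer depends strongly on which notion of "thermal" is used. Let $W$ be the spectral width of the Hamiltonian $H_0$ and put $q=e^{W/T}$. Let $\varepsilon$ be the least error with which a pure state can be prepared from equilibrium. Table 1 lists our bounds.

**Table 1.** The cooling error $\varepsilon$ of an $n$-level system under full unitary control, for $W>0$ and $0<T<\infty$.

| Generators | For every $H_0$ | Achievable if $W\ge T$ |
|---|---|---|
| detailed balance | $\varepsilon=\frac{q^{n-1}-1}{q^n-1}$ | |
| thermal operations | $\varepsilon\ge\frac1{(n+3)q}$ | $\varepsilon\le\frac{43}{nq}$ for suitable $H_0$ |
| enhanced thermal operations | $\varepsilon\ge(400q)^{-n}$ | $\varepsilon\le7n\,q^{-(n-3)/8}$ for equidistant $H_0$ |
| Gibbs-preserving maps | $\varepsilon=0$ | |

**Earlier Work.** Lostaglio and Korzekwa [15] characterised the populations reachable by Markovian enhanced thermal operations without coherent control. Full unitary control with one fixed generator is studied in [17]. Geometric spectra are known to be the limit of heat-bath algorithmic cooling [20, 21] and of cooling by a machine with bounded largest gap [7]; see [12] for restricted collision models. Those bounds, like the third law of [19], rest on restricting the environment or other resources. Here the baths have arbitrary size and spectrum.

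Gibbs-preserving maps are known to outperform thermal operations [11]. Enhanced thermal operations do so as well, by a qutrit example [9], and implementing them can require a large investment of work [2]. Table 1 gives a state-preparation task in which the errors of thermal and enhanced thermal operations differ by a factor exponential in the dimension.

**Structure and Main Results.** Sec. 2 fixes the control setting. Sec. 3 reduces upper bounds on reachable sets to inequalities between flows. This gives exact reachable sets for detailed-balance generators, and for (enhanced) thermal operations with non-resonant Hamiltonians (Thm. 1). The central result is a flow inequality for all thermal operations (Thm. 2), which implies the third law (Thm. 3). Sec. 4 shows that this law is optimal up to a constant for $W\ge T$ (Thm. 4), and treats the two larger classes (Thm. 5 and Prop. 1). Two longer proofs are given in the appendices.

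## 2. Control Setting and Classes of Generators

Throughout, $n\ge2$ and $H_0$ is a Hermitian $n\times n$ matrix with smallest eigenvalue $0$, largest eigenvalue $W>0$, and $\ell\le n$ distinct eigenvalues. We fix unit eigenvectors $u$ and $v$ for $0$ and $W$. We assume $0<T<\infty$ and put $\beta=1/T$ and $q=e^{\beta W}$. The Hamiltonian is *non-resonant* if its eigenvalues $E_1,\dots,E_n$ have pairwise distinct differences $E_i-E_j$, $i\ne j$. This holds on an open dense set of full measure.

We write $\lambda(\rho)$ for the decreasingly ordered spectrum of a state and $\prec$ for majorisation. Projections are orthogonal, and $P^\perp=\mathbb 1-P$. The trace norm and the Hilbert–Schmidt norm are $\|\cdot\|_1$ and $\|\cdot\|_2$. A GKSL-generator has the form
$$L=-i\operatorname{ad}_H+\sum_a\mathcal D[V_a],\qquad \mathcal D[V](\rho)=V\rho V^\dagger-\tfrac12\{V^\dagger V,\rho\}.\tag{1}$$

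**Lie Wedges.** A *thermal operation* is a map
$$\Phi(\rho)=\operatorname{tr}_B\big(U(\rho\otimes\gamma_B)U^\dagger\big),\qquad\gamma_B=e^{-\beta H_B}/\operatorname{tr}e^{-\beta H_B},\tag{2}$$
where the bath is finite-dimensional and the unitary $U$ commutes with $H_0\otimes\mathbb 1+\mathbb 1\otimes H_B$. The closure $\overline{\mathsf{TO}}$ of the set of these maps is a compact convex semigroup with identity [23, Prop. 3]. We consider four classes of generators.

- $\mathfrak w_{\sf Gibbs}$ consists of the GKSL-generators with $L(e^{-\beta H_0})=0$.
- $\mathfrak w_{\sf EnTO}$ consists of those which also commute with $\operatorname{ad}_{H_0}$.
- $\mathfrak w_{\sf TO}$ is the Lie wedge $\{L: e^{tL}\in\overline{\mathsf{TO}}\text{ for all }t\ge0\}$.
- $\mathfrak w_{\sf DB}$, the *detailed-balance* class, consists of the generators
$$L=-i\operatorname{ad}_H+\sum_{j,k}e^{-\beta E_k'}\,\mathcal D[X_{jk}],\qquad X_{jk}=\langle j|_BH_{\sf tot}|k\rangle_B .\tag{3}$$
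Here $[H,H_0]=0$, $H_B=\sum_kE_k'|k\rangle\langle k|$, and $H_{\sf tot}$ is Hermitian and commutes with $H_0\otimes\mathbb 1+\mathbb 1\otimes H_B$.

By [23, Prop. 3, Lem. 2, Thm. 2], the first two classes are the Lie wedges of $\mathsf{Gibbs}$ and $\mathsf{EnTO}$, and
$$\mathfrak w_{\sf DB}\subseteq\mathfrak w_{\sf TO}\subseteq\mathfrak w_{\sf EnTO}\subseteq\mathfrak w_{\sf Gibbs}.$$

We need two elementary facts. First, $e^{t(\Phi-\mathrm{id})}=e^{-t}\sum_kt^k\Phi^k/k!$ is a mixture of powers of $\Phi$. Hence
$$\Phi-\mathrm{id}\in\mathfrak w_{\sf TO}\quad\text{for all }\Phi\in\overline{\mathsf{TO}}.\tag{4}$$
Second, let $L\in\mathfrak w_{\sf EnTO}$ and average (1) over the free evolution. This splits each $V_a$ into eigenoperators of $\operatorname{ad}_{H_0}$, so we may assume
$$[H,H_0]=0,\qquad[H_0,V_a]=\omega_aV_a,\qquad\sum_ae^{\beta\omega_a}V_aV_a^\dagger=\sum_aV_a^\dagger V_a,\tag{5}$$
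with $|\omega_a|\le W$. The last identity restates $L(e^{-\beta H_0})=0$.

*Remark 1.* It was conjectured in [23] that $\mathfrak w_{\sf DB}$ is dense in $\mathfrak w_{\sf TO}$. Luo et al. [16] identify the class (3) with the covariant generators obeying quantum detailed balance and, in their formulation, with the generators of Markovian thermal operations. For that notion, Thm. 1(i) below is the complete answer. We keep the Lie-wedge definition and do not assume the conjecture. This definition admits the Poissonian generators (4), which need not obey detailed balance, as is classical in the unital case [13]. Thm. 4 shows that they can enlarge the reachable sets.

**Reachable Sets.** For $\mathsf X\in\{\mathsf{DB},\mathsf{TO},\mathsf{EnTO},\mathsf{Gibbs}\}$, apply to $\rho_0$ all finite products of unitary channels and maps $e^{tL}$ with $t\ge0$, $L\in\mathfrak w_{\sf X}$. Let $\mathfrak{reach}_{\sf X}(\rho_0)$ be the *closure* of the resulting set. For the last three classes these are the closures of the orbits $\mathsf{MTO_U}(\rho_0)$, $\mathsf{MEnTO_U}(\rho_0)$ and $\mathsf{MGibbs_U}(\rho_0)$ of [23]. Each reachable set is compact and contains the reachable set of each of its elements. The *cooling error* is
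$$\varepsilon_{\sf X}:=1-\max\{\lambda_1(\rho):\rho\in\mathfrak{reach}_{\sf X}(\mathbb 1/n)\}.$$
Starting from the Gibbs state gives the same number, see Rem. 2.

## 3. Flows, Majorisation, and Reachable Sets

**Steep Hulls.** Let $r>1$. We call a probability vector $z$ *$r$-steep* if $z_k\ge rz_{k+1}$ for all $k<n$. For $0\le k\le n$ put $s_k(z)=z_1+\dots+z_k$ and $g_k=r^{-1}+\dots+r^{-k}$. The polygon through the points $(g_k,s_k(z))$ has slopes $r^kz_k$. It is therefore concave exactly when $z$ is $r$-steep.

Given a decreasing probability vector $x$, let $f$ be the least concave majorant of its polygon, and define
$$h_r(x)_k:=f(g_k)-f(g_{k-1}).$$
Since $f(0)=0$ and $f\le1=f(g_n)$, this is a probability vector. It is $r$-steep, it majorises $x$, and it is majorised by every other vector with these two properties. Finally, put
$$\mathcal M(z):=\{\rho:\lambda(\rho)\prec z\}.$$

**Flows.** For a generator (1) and a projection $P$, which need not commute with $H_0$, define
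$$J_{\rm in}(P):=\operatorname{tr}\big(PL(P^\perp)\big)=\sum_a\|PV_aP^\perp\|_2^2,\qquad J_{\rm out}(P):=J_{\rm in}(P^\perp).$$

**Lemma 1.** *Let $L$ be a GKSL-generator, $r>1$ and $t\ge0$.*

*(i) If $J_{\rm in}(P)\le rJ_{\rm out}(P)$ for all projections $P$, then $e^{tL}$ leaves $\mathcal M(z)$ invariant for every $r$-steep $z$.*

*(ii) If this inequality holds for all $P$ of rank one, then $e^{tL}$ leaves the set of states with $\lambda_1\le r/(1+r)$ invariant.*

*Proof.* For $\tau>0$ the resolvent $(\mathrm{id}-\tau L)^{-1}=\int_0^\infty e^{-y}e^{y\tau L}dy$ is a channel, and $e^{tL}=\lim_m(\mathrm{id}-tL/m)^{-m}$. So it suffices to treat resolvents. Let $\rho$ lie in the set in question, and put $\rho'=(\mathrm{id}-\tau L)^{-1}\rho$ and $x=\lambda(\rho')$.

Let $P$ project onto $k$ leading eigenvectors of $\rho'$, where $1\le k<n$. As $L$ annihilates the trace,
$$\operatorname{tr}(PL(\rho'))=\operatorname{tr}(PL(P^\perp\rho'))-\operatorname{tr}(P^\perp L(P\rho'))\le x_{k+1}J_{\rm in}(P)-x_kJ_{\rm out}(P).$$
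Suppose that the flow inequality holds for $P$ and that $x_k\ge rx_{k+1}$. Then the right-hand side is non-positive, and Ky Fan's maximum principle gives
$$s_k(x)=\operatorname{tr}(P\rho)+\tau\operatorname{tr}(PL(\rho'))\le s_k(\lambda(\rho)).\tag{6}$$

(i) If $x\not\prec z$, choose $k$ maximising $s_k(x)-s_k(z)$. The maximum is positive, so $1\le k<n$. Comparison with $k\pm1$ gives $x_k\ge z_k\ge rz_{k+1}\ge rx_{k+1}$. Now (6) yields $s_k(x)\le s_k(z)$, a contradiction.

(ii) If $x_1>r/(1+r)$, then $rx_2\le r(1-x_1)<x_1$, and (6) with $k=1$ gives a contradiction. ∎

### 3.1. Exact Reachable Sets

**Theorem 1.** *Let $\rho_0$ be any state.*

*(i) For every $H_0$,*
$$\mathfrak{reach}_{\sf DB}(\rho_0)=\mathcal M\big(h_q(\lambda(\rho_0))\big),\qquad\varepsilon_{\sf DB}=\frac{q^{n-1}-1}{q^n-1}.$$

*(ii) If $H_0$ is non-resonant, then $\mathfrak{reach}_{\sf EnTO}(\rho_0)=\mathfrak{reach}_{\sf TO}(\rho_0)=\mathfrak{reach}_{\sf DB}(\rho_0)$.*

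*Proof.* (i) "$\supseteq$": A qubit bath of gap $W$ in (3) gives the generator $\mathcal D[|u\rangle\langle v|]+q^{-1}\mathcal D[|v\rangle\langle u|]$. Use a unitary to place any two eigenvalues of the state on $u$ and $v$. The generator preserves their sum and all other eigenvalues, and drives their ratio to $q$.

If the smaller eigenvalue is placed on $u$, the pair passes through equal values. So any two eigenvalues can be moved towards each other at will. Such transfers generate majorisation [18, Lem. 2.B.1]. Hence, along with any state, all states it majorises are reachable.

Among the reachable states majorising $\rho_0$, choose one with maximal purity $\operatorname{tr}\rho^2$, and let $y$ be its ordered spectrum. If $y_k<qy_{k+1}$ for some $k$, then driving this pair to the ratio $q$ moves it strictly apart. The result majorises $y$ and has larger purity, which is impossible. So $y$ is $q$-steep, and therefore $h_q(\lambda(\rho_0))\prec y$.

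"$\subseteq$": In (3) one has $X_{jk}^\dagger=X_{kj}$. Energy conservation forces $X_{jk}=0$ unless $|E_j'-E_k'|\le W$. Thus
$$J_{\rm in}(P)=\sum_{j,k}e^{-\beta E_k'}\|P^\perp X_{kj}P\|_2^2\le q\sum_{j,k}e^{-\beta E_j'}\|P^\perp X_{kj}P\|_2^2=qJ_{\rm out}(P).\tag{7}$$
Since $\mathcal M(z)$ is closed and unitarily invariant, Lem. 1(i) gives the inclusion.

The polygon of the uniform vector is convex, so its hull is proportional to $(q^{-k})_{k=1}^n$. This gives the value of $\varepsilon_{\sf DB}$.

(ii) Take $L\in\mathfrak w_{\sf EnTO}$ in the form (5). By non-resonance, each $V_a$ is either diagonal in the energy basis or a multiple of some $|i\rangle\langle j|$ with $i\ne j$. Diagonal terms contribute equally to both flows, because
$$\|PVP^\perp\|_2^2-\|P^\perp VP\|_2^2=\operatorname{tr}(P[V,V^\dagger]).$$
Let $w_{ij}$ be the total rate from $j$ to $i$, and put $p_i=\langle i|P|i\rangle$. The other terms contribute $\sum w_{ij}p_i(1-p_j)$ to $J_{\rm in}$ and $\sum w_{ij}(1-p_i)p_j$ to $J_{\rm out}$. Stationarity of the Gibbs state gives $\sum w_{ij}e^{-\beta E_j}(p_i-p_j)=0$, that is,
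$$\sum_{i\ne j}w_{ij}e^{-\beta E_j}p_i(1-p_j)=\sum_{i\ne j}w_{ij}e^{-\beta E_j}(1-p_i)p_j .$$
Since $q^{-1}\le e^{-\beta E_j}\le1$, we obtain $J_{\rm in}\le qJ_{\rm out}$. Lem. 1(i) and part (i) finish the proof. ∎

*Remark 2.* The Gibbs spectrum also has a convex polygon for $r=q$. Hence the Gibbs state and $\mathbb 1/n$ can be reached from each other. Moreover, $\varepsilon_{\sf X}$ is the worst-case trace distance between a target state and a reachable set. Indeed, every state reaches $\mathbb 1/n$, and thus a state within $\varepsilon_{\sf X}$ of a pure one. The mixed-unitary images of that state are reachable too, and they come within $\varepsilon_{\sf X}$ of every target.

*Remark 3.* The ladder dissipator of [23, Cor. 4] comes from a qubit bath of gap $\Delta E$. For it, (7) holds with $r=e^{\beta\Delta E}$ in place of $q$. The $r$-steep vectors majorising the initial spectrum form the "ordered past cone" introduced in [23, Thm. 7]. Lem. 1 therefore extends that toy-model bound to full unitary control, as asked in [23], and $h_r$ is the least element of the cone.

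### 3.2. Application to All Thermal Operations

For resonant $H_0$, both arguments for the flow inequality break down. A thermal operation need not obey detailed balance, and transitions of equal frequency interfere. Our substitute is to compare singular values below an energy cut-off, using the following lemma. Its constant does not depend on the size of the matrices, which makes the final bound independent of the bath.

**Lemma 2.** *Let $A,A'$ be square matrices with the same singular values, counted with multiplicity, of which at most $D$ are distinct. Let $Q,K$ be projections with $A'=QA'K^\perp$. Then*
$$\|AK\|_2^2\le(D+1)\,\|A'-QA\|_2^2 .$$

The proof is given in App. A. A loss governed by the number of blocks also appears in a matrix inequality of Ando and Lin [4], which we do not use.

**Theorem 2.** *For every $H_0$, every $\Phi\in\overline{\mathsf{TO}}$ and every projection $P$ of rank $k$,*
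$$\operatorname{tr}\big(P\,\Phi(P^\perp)\big)\le\big((\ell-1)k+3\big)\,e^{W/T}\operatorname{tr}\big(P^\perp\Phi(P)\big).\tag{8}$$

*Proof.* By continuity we may take $\Phi$ of the form (2). We write $P$ also for $P\otimes\mathbb 1$. For $b\in\mathbb R$, let $R_b$ be the spectral projection of $\mathbb 1\otimes H_B$ for $(-\infty,b]$. Let $\Pi_b$ be the corresponding spectral projection of $H_0\otimes\mathbb 1+\mathbb 1\otimes H_B$. Then
$$R_{b-W}\le\Pi_b\le R_b,\qquad[P,R_b]=0,\qquad[U,\Pi_b]=0.$$
Fix $b$ and set
$$A=P\Pi_b,\qquad A'=UAU^\dagger,\qquad Q=UPR_bU^\dagger,\qquad K=UP^\perp R_{b-W}U^\dagger .$$
Here $Q$ and $K$ are projections with $QK=0$ and $K\le\Pi_b$, and $A'=Q\Pi_b$. It follows that
$$A'=QA'K^\perp,\qquad AK=PK,\qquad A'-QA=QP^\perp\Pi_b .$$

Next we count the distinct singular values of $A$. On each eigenspace of $\mathbb 1\otimes H_B$, the operator $AA^\dagger=P\Pi_bP$ acts as $PFP\otimes\mathbb 1$, where $F$ is a spectral projection of $H_0$ for a lower half-line. Apart from $0$ and $\mathbb 1$ there are $\ell-1$ such projections $F$. Each contributes at most $k$ non-zero eigenvalues. Including the values $0$ and $1$, we may take $D=(\ell-1)k+2$.

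Lem. 2 now gives
$$\|PUP^\perp R_{b-W}\|_2^2=\|PK\|_2^2\le(D+1)\|P^\perp Q\|_2^2=(D+1)\|P^\perp UPR_b\|_2^2 .$$
The outer expressions are linear in the cut-off projection, since $\|YR\|_2^2=\operatorname{tr}(YRY^\dagger)$. Multiply by $\beta e^{-\beta b}$ and integrate over $b\in\mathbb R$, using
$$\int\beta e^{-\beta b}R_b\,db=\mathbb 1\otimes e^{-\beta H_B},\qquad\int\beta e^{-\beta b}R_{b-W}\,db=q^{-1}\,\mathbb 1\otimes e^{-\beta H_B}.$$
Dividing by $\operatorname{tr}e^{-\beta H_B}$ yields (8). ∎

**Theorem 3 (third law).** *For every $H_0$ and every state $\rho_0$,*
$$\mathcal M\big(h_q(\lambda(\rho_0))\big)\subseteq\mathfrak{reach}_{\sf TO}(\rho_0)\subseteq\mathcal M\big(h_{n^2q}(\lambda(\rho_0))\big).\tag{9}$$
*Moreover,*
$$\varepsilon_{\sf TO}\ge\frac1{1+(\ell+2)q}\ge\frac{e^{-W/T}}{n+3}.\tag{10}$$

*Proof.* The first inclusion follows from Thm. 1. For $L\in\mathfrak w_{\sf TO}$, apply (8) to $e^{tL}$, divide by $t$, and let $t\to0^+$. This gives
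$$J_{\rm in}(P)\le\big((\ell-1)k+3\big)\,q\,J_{\rm out}(P).$$
Only $1\le k\le n-1$ matters, and then $(\ell-1)k+3\le(n-1)^2+3\le n^2$. So Lem. 1(i) gives the second inclusion. For $k=1$ the ratio is $r=(\ell+2)q$. Since $1/n\le r/(1+r)$, Lem. 1(ii) gives (10). ∎

*Remark 4.* By (9) and Thm. 1, every state reachable with Markovian thermal operations at temperature $T$ is reachable with two-level thermalisations at the temperature $T'$ given by $W/T'=W/T+2\ln n$. The invariant sets behind the outer bounds in (9) and (10) depend only on $n$ and $q$. These bounds therefore persist if one also switches between Hamiltonians of width at most $W$ and baths of temperature at least $T$.

## 4. Cooling Limits by Example

We now show that resonances allow cooling below the detailed-balance limit. The idea is to store the largest eigenvalue on a superposition of many levels that the dissipation hardly disturbs.

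**Lemma 3.** *Let $L\in\mathfrak w_{\sf X}$, and let $\psi\perp\varphi$ be unit vectors with $\mu:=\langle\psi|L(|\varphi\rangle\langle\varphi|)|\psi\rangle>0$. Then*
$$\varepsilon_{\sf X}\le\frac q{q-1}\cdot\frac{J_{\rm out}(|\psi\rangle\langle\psi|)}{\mu}.$$

*Proof.* Let $\rho\in\mathfrak{reach}_{\sf X}(\mathbb 1/n)$ maximise $\lambda_1$. By Thm. 1(i) we may assume that its spectrum is $q$-steep, so $\varepsilon_{\sf X}=\sum_{k\ge2}\lambda_k\le\lambda_2q/(q-1)$. After a unitary, $\psi$ and $\varphi$ are eigenvectors for $\lambda_1$ and $\lambda_2$. The function $t\mapsto\langle\psi|e^{tL}(\rho)|\psi\rangle$ is maximal at $t=0$. Hence
$$0\ge\langle\psi|L(\rho)|\psi\rangle\ge\lambda_2\mu-\lambda_1J_{\rm out}(|\psi\rangle\langle\psi|),$$
and the claim follows from $\lambda_1\le1$. ∎

### 4.1. Worked Example: Thermal Operations on a Ladder

The construction combines an oscillator bath, as used for $\beta$-swaps in [3], with an almost shift-invariant state, as in catalytic coherence [1]. For the latter we take the sine state of optimal clocks [6].

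**Theorem 4.** *Assume $W\ge T$. Suppose that $0,\Delta,\dots,m\Delta$ are eigenvalues of $H_0$, where $m\Delta<T\le(m+1)\Delta$. Then*
$$\varepsilon_{\sf TO}\le\frac{43\,e^{-W/T}}{1+T/\Delta}.$$
*In particular, the spectrum $\{0,\Delta,\dots,(n-2)\Delta,W\}$ with $\Delta=T/(n-1)$ satisfies*
$$\frac{e^{-W/T}}{n+3}\le\varepsilon_{\sf TO}\le\frac{43\,e^{-W/T}}n .$$

*Proof.* Choose an orthonormal eigenbasis of $H_0$ containing $v$ and vectors $|0\rangle,\dots,|m\rangle$ of energies $0,\dots,m\Delta$. Let $B\ge m$. Take a bath with orthonormal basis $|b\rangle,|b'\rangle$, $0\le b\le B$, of energies $b\Delta$ and $b\Delta-W$, respectively. For each $b$ put $c=\min(b,m)$, and let $U$ perform the cycle
$$|v,b'\rangle\mapsto|c,b-c\rangle\mapsto|c-1,b-c+1\rangle\mapsto\dots\mapsto|0,b\rangle\mapsto|v,b'\rangle .$$
All these vectors have total energy $b\Delta$. Let $U$ fix the remaining product basis vectors. This defines a thermal operation. Let $\Phi\in\overline{\mathsf{TO}}$ be a limit point as $B\to\infty$. Then $L=\Phi-\mathrm{id}$ lies in $\mathfrak w_{\sf TO}$ by (4).

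Put $a=e^{-\beta\Delta}$. In the limit, the bath states $|b\rangle$ and $|b'\rangle$ have probabilities $(1-a)a^b/(1+q)$ and $q(1-a)a^b/(1+q)$. Define the shift $S=\sum_{i=1}^m|i-1\rangle\langle i|$ and the unit vector
$$\psi=\sum_{i=0}^m\psi_i|i\rangle,\qquad\psi_i\propto\sin\frac{\pi(i+1)}{m+2}.$$
Then $(S+S^\dagger)\psi=2\cos\frac\pi{m+2}\,\psi$, so $\langle\psi,S\psi\rangle=\cos\frac\pi{m+2}$.

The unitary $U$ fixes $\psi\otimes|b'\rangle$. For $b<B-m$ it maps $\psi\otimes|b\rangle$ to $S\psi\otimes|b+1\rangle+\psi_0|v,b'\rangle$. Consequently,
$$J_{\rm out}(|\psi\rangle\langle\psi|)=\frac{1-\langle\psi,S\psi\rangle^2}{1+q}\le\frac{\pi^2}{(1+q)(m+2)^2}.$$
For $\varphi=v$ the inflow is
$$\mu=\frac{q(1-a)}{1+q}\sum_{b\ge0}a^b\psi_{\min(b,m)}^2\ge\frac{q(1-a)a^m}{1+q}.$$
We have $a^m\ge1/e$ and $1-a\ge1/(1+T/\Delta)$. Lem. 3 therefore gives
$$\varepsilon_{\sf TO}\le\frac{e\pi^2\,(1+T/\Delta)}{(q-1)(m+2)^2}.\tag{11}$$
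Finally, $m+2\ge1+T/\Delta$, $q-1\ge(1-1/e)q$, and $e\pi^2/(1-1/e)<43$. The special case follows with $m=n-2$ and (10). ∎

*Remark 5.* For equidistant levels and $W\ge T$, Thm. 4 gives $\varepsilon_{\sf TO}\le43\frac W{nT}e^{-W/T}$. The proof of (11) needs only $m\Delta<\min(T,W)$. For equidistant levels and $W<T$, the choice $m=n-2$ thus gives $\varepsilon_{\sf TO}\le27T^2/(nW^2)$. At every fixed $W/T$, equidistant levels therefore have $\varepsilon_{\sf TO}=\Theta(1/n)$, whereas $\varepsilon_{\sf DB}\to e^{-W/T}$. By Thm. 1(ii), a generic perturbation of $H_0$ destroys this advantage. This agrees with the known discontinuity of thermal operations in the Hamiltonian [22].

### 4.2. Enhanced Thermal Operations and Gibbs-Preserving Maps

The wedge $\mathfrak w_{\sf EnTO}$ also contains coherent shifts with exponentially varying weights. Their approximate eigenvectors are Gaussian, which makes the outflow exponentially small.

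**Theorem 5.** *(i) For every $H_0$ one has $\varepsilon_{\sf EnTO}\ge(400q)^{-\ell}$.*

*(ii) If $H_0$ has the equidistant eigenvalues $0,\Delta,\dots,(n-1)\Delta=W$ and $W\ge T$, then*
$$e^{-7nW/T}\le\varepsilon_{\sf EnTO}\le7n\,e^{-(n-3)W/(8T)},\qquad\frac{\varepsilon_{\sf TO}}{\varepsilon_{\sf EnTO}}\ge\frac{e^{(n-11)W/(8T)}}{7n(n+3)}.$$

*Proof.* Part (i) is proved in App. B. It implies the lower bound in (ii), because $400<e^6$. The bound on the ratio follows from (10) and the upper bound, which we now prove.

Put $N=n-1$ and $r=e^{\beta\Delta}$, so that $q=r^N$. Let $L=\mathcal D[V_1]+\mathcal D[V_2]$ with
$$V_1=\sum_{i=1}^Nr^{i/2}|i-1\rangle\langle i|,\qquad V_2=|N\rangle\langle0|.$$
Both are eigenoperators of $\operatorname{ad}_{H_0}$. On $\operatorname{diag}(r^{-i})$ they produce a unit flow around the cycle $N\to\dots\to0\to N$. Hence $L\in\mathfrak w_{\sf EnTO}$.

For $i\in\mathbb Z$ let $p_i=Z^{-1}r^{-(i+1-n/2)^2/2}$, where $Z$ is fixed by $p_0+\dots+p_N=1$. Then
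$$r^ip_i=\sqrt q\,p_{i-1},\qquad p_{-1}=p_N,\qquad p_{N-1}=p_0=\sqrt q\,p_N .$$
Put $\psi=\sum_{i=0}^N\sqrt{p_i}\,|i\rangle$ and $P=|\psi\rangle\langle\psi|$. We find $V_1\psi=q^{1/4}(\psi-\sqrt{p_N}\,|N\rangle)$ and $\|V_2\psi\|^2=p_0$. Therefore $J_{\rm out}(P)\le2\sqrt q\,p_N$. Furthermore,
$$\|V_1^\dagger\psi\|^2=r\sum_{i=0}^{N-1}r^ip_i=r\sqrt q\sum_{i=-1}^{N-2}p_i=r\sqrt q\,(1-p_0).$$
Since $|\langle\psi,V_1\psi\rangle|^2\le\sqrt q$, this gives $\|P^\perp V_1^\dagger\psi\|^2\ge\sqrt q\,(r-1-rp_0)$.

Suppose $rp_0\le(r-1)/2$, and let $\varphi$ be the unit vector along $P^\perp V_1^\dagger\psi$. Then $\mu\ge\sqrt q\,(r-1)/2$, and Lem. 3 yields
$$\varepsilon_{\sf EnTO}\le\frac q{q-1}\cdot\frac{4p_N}{r-1}\le\frac{4q}{q-1}\cdot\frac{r}{r-1}\,p_0 .$$
If instead $rp_0>(r-1)/2$, the last expression exceeds $1$ and is trivially an upper bound.

It remains to estimate the three factors. From $W\ge T$ we get $4q/(q-1)\le7$ and $r/(r-1)\le1+T/\Delta\le n$. Since $Z\ge r^{-1/8}$, we have $p_0\le r^{(1-(n-2)^2)/8}=q^{-(n-3)/8}$. ∎

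Without covariance, no cooling limit remains.

**Proposition 1.** *For every $H_0$ and $\rho_0$, the set $\mathfrak{reach}_{\sf Gibbs}(\rho_0)$ contains all states.*

*Proof.* Choose $\theta$ with $\tan^4\theta=1/q$. Put
$$w=\cos\theta\,u+\sin\theta\,v,\qquad w'=-\sin\theta\,u+\cos\theta\,v,\qquad V=|w\rangle\langle w'|.$$
The Hermitian matrix $\mathcal D[V](e^{-\beta H_0})$ is supported on $\operatorname{span}\{u,v\}$. Its diagonal entries there are $\pm(q^{-1}\cos^4\theta-\sin^4\theta)=0$. As $q\ne1$, it equals $i[H,e^{-\beta H_0}]$ for some Hermitian $H$. Thus $-i\operatorname{ad}_H+\mathcal D[V]\in\mathfrak w_{\sf Gibbs}$.

By the Trotter formula, unitary control cancels $H$, so reachable sets are invariant under $e^{t\mathcal D[V]}$. Placing two eigenvalues on $w,w'$ and letting $t\to\infty$ replaces them by their sum and $0$. After $n-1$ such steps the state is pure. Every state is then reachable by Thm. 1(i). ∎

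## 5. Conclusions

We have determined the closed reachable sets under full unitary control for detailed-balance generators with any Hamiltonian, and for Markovian (enhanced) thermal operations with non-resonant Hamiltonians. In these cases the Hamiltonian and the temperature enter only through $W/T$.

For all other Hamiltonians, Thm. 2 limits what resonances can add. Under Markovian thermal operations they lower the cooling error by at most a factor of order $n$, and for $W\ge T$ this factor occurs. Replacing thermal operations by their enhanced version can lower the error further by a factor exponential in $n$. So the bound (10) does not follow from covariance and Gibbs preservation. It uses the energy-conserving unitary dilation.

## 6. Outlook

For resonant Hamiltonians, (9) encloses $\mathfrak{reach}_{\sf TO}$ but does not determine it. We do not know which resonance patterns make the first inclusion strict. The optimal constant in (10) and the exact exponential rate in Thm. 5(ii) are also open. Finally, our protocols are asymptotic, and we have not estimated the time or work they need to reach a given error.

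## Appendix A: Proof of Lemma 2

Write $\sigma_1\ge\sigma_2\ge\dots$ for singular values. We use three standard facts [5, Chs. II–IV].

- *Weyl:* If $Y^\dagger Y-X^\dagger X$ is positive semi-definite of rank at most $s$, then $\sigma_j(X)\le\sigma_j(Y)$ for all $j$, and $\sigma_j(Y)\le\sigma_{j-s}(X)$ for $j>s$.
- *Mirsky:* $\sum_j(\sigma_j(X)-\sigma_j(Y))^2\le\|X-Y\|_2^2$.
- *Weak majorisation:* If $x,y$ are non-negative decreasing sequences and each partial sum of $x$ is at most that of $y$, then $\sum x_i^2\le\sum y_i^2$.

Put $\delta=\|A'-QA\|_2$ and $X=Q^\perp AK$. Since $A'K=0$, we have $\|QAK\|_2\le\delta$. As $\|AK\|_2^2=\|QAK\|_2^2+\|X\|_2^2$, it suffices to show $\|X\|_2^2\le D\delta^2$.

Let $G=A'+Q^\perp A$. Then $\|G-A\|_2=\delta$ and $G^\dagger G=A'^\dagger A'+A^\dagger Q^\perp A$. So the numbers $\sigma_j(G)-\sigma_j(A')$ are non-negative. Arrange them as $d_1\ge d_2\ge\dots$ and pad with zeros. Since $\sigma_j(A')=\sigma_j(A)$, Mirsky's inequality gives $\sum_jd_j^2\le\delta^2$.

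Fix $1\le s\le\operatorname{rank}X$. Let $Y\le Q^\perp$ project onto $s$ leading left singular vectors of $X$, and put $G_s=A'+YA$. Then
$$G_s^\dagger G_s=A'^\dagger A'+A^\dagger YA\le G^\dagger G .$$
By Weyl's inequalities, $\sigma_j(A')\le\sigma_j(G_s)\le\sigma_j(G)$ for all $j$, and $\sigma_j(G_s)\le\sigma_{j-s}(A')$ for $j>s$. Hence $\sigma_j(G_s)=\sigma_j(A')$ unless $j$ is among the first $s$ indices of a run of equal singular values of $A'$. There are at most $Ds$ such indices, so
$$\|G_s\|_1-\|A'\|_1\le d_1+\dots+d_{Ds}.\tag{12}$$

On the other hand,
$$\tfrac12\big(G_s+(Q-Q^\perp)G_s(K^\perp-K)\big)=QG_sK^\perp+Q^\perp G_sK=A'+YX .$$
The operators $Q-Q^\perp$ and $K^\perp-K$ are unitary, so the left-hand side has trace norm at most $\|G_s\|_1$. The two summands on the right have orthogonal ranges, and so do their adjoints. Their trace norms therefore add. With (12) we obtain
$$\sigma_1(X)+\dots+\sigma_s(X)=\|YX\|_1\le d_1+\dots+d_{Ds}.$$
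Thus the singular values of $X$ are weakly majorised by the decreasing sequence $y_i=d_{D(i-1)+1}+\dots+d_{Di}$. By the Cauchy–Schwarz inequality,
$$\|X\|_2^2\le\sum_iy_i^2\le D\sum_jd_j^2\le D\delta^2 .\qquad∎$$

## Appendix B: Proof of Theorem 5 (i)

Take $L\in\mathfrak w_{\sf EnTO}$ in the form (5), a unit vector $\psi$, and $P=|\psi\rangle\langle\psi|$. We bound $J_{\rm in}(P)$ in terms of $J_{\rm out}(P)$. Let $\psi_E$ be the component of $\psi$ of energy $E$, with $\psi_E=0$ if $E$ is not an eigenvalue. Put $p_E=\|\psi_E\|^2$.

**Step 1: Choice of a level.** Put $\eta=\exp(-2^{-\ell})$. We claim that some eigenvalue $E$ satisfies
$$p_E\ge\frac{q^{-(\ell-2)/4}}{e\ell},\qquad p_{E-\omega}\,p_{E+\omega}\le\eta^2e^{-\beta|\omega|}p_E^2\quad\text{for all }\omega\ne0.\tag{13}$$
In this appendix, let $0=E_1<\dots<E_\ell=W$ be the distinct eigenvalues. Define
$$\phi(E_j)=2^{j-\ell}-\beta\sum_{k=2}^{\ell-1}\Big(\min(E_j,E_k)-\frac{E_jE_k}W\Big).$$
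Each bracket lies in $[0,W/4]$, so $\phi$ varies by at most $1+(\ell-2)\beta W/4$.

Suppose that $E_j\pm\omega$ are both eigenvalues, with $\omega>0$. Each bracket is concave in $E_j$, and the one with $k=j$ has second difference $-\omega$. The term $2^{j-\ell}$ at least doubles from $E_j$ to $E_j+\omega$. Hence
$$\phi(E_j+\omega)+\phi(E_j-\omega)-2\phi(E_j)\ge2^{1-\ell}+\beta\omega .$$
Now let $E$ maximise $p_Ee^{\phi(E)}$. Comparison with a level of weight at least $1/\ell$ gives the first part of (13). Comparison with $E\pm\omega$ gives the second part, which is trivial if one of these is not an eigenvalue.

**Step 2: Balance at this level.** Put $c_a=\langle\psi,V_a\psi\rangle$ and $\xi_a=V_a\psi-c_a\psi$. Then $\delta^2:=\sum_a\|\xi_a\|^2=J_{\rm out}(P)$. If $\omega_a=0$, replacing $V_a$ by $V_a-c_a\mathbb 1$ changes neither the flows nor the last identity in (5). So we may assume $c_a=0$ whenever $\omega_a=0$.

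In the equation $V_a\psi=c_a\psi+\xi_a$, take first the component of energy $E+\omega_a$, and second the inner product with $\psi_E$. This gives
$$\|V_a\psi_E\|\le|c_a|\sqrt{p_{E+\omega_a}}+\|\xi_a\|,\qquad|c_a|\le\frac{\sqrt{p_{E-\omega_a}}}{p_E}\|V_a^\dagger\psi_E\|+\frac{\|\xi_a\|}{\sqrt{p_E}}.\tag{14}$$
Combining these with (13), or with $c_a=0$ if $\omega_a=0$, we find for all $a$
$$\|V_a\psi_E\|\le\eta\,e^{\beta\omega_a/2}\|V_a^\dagger\psi_E\|+2\|\xi_a\|/\sqrt{p_E}.$$
By (5),
$$\tau^2:=\sum_a\|V_a\psi_E\|^2=\sum_ae^{\beta\omega_a}\|V_a^\dagger\psi_E\|^2 .$$
The triangle inequality thus yields $\tau\le\eta\tau+2\delta/\sqrt{p_E}$. Also $\sum_a\|V_a^\dagger\psi_E\|^2\le q\tau^2$. The second inequality in (14) now gives
$$\Big(\sum_a|c_a|^2\Big)^{1/2}\le\frac{\sqrt q\,\tau}{p_E}+\frac\delta{\sqrt{p_E}}\le\frac{3\sqrt q\,\delta}{(1-\eta)\,p_E^{3/2}}.$$

**Step 3: Conclusion.** Using (5) once more,
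$$J_{\rm in}(P)\le\sum_a\|V_a^\dagger\psi\|^2\le q\sum_a\|V_a\psi\|^2=q\Big(\delta^2+\sum_a|c_a|^2\Big)\le\frac{10\,q^2}{(1-\eta)^2p_E^3}\,J_{\rm out}(P).$$
By (13) and $1-\eta\ge2^{-\ell-1}$, the prefactor is at most
$$\kappa=40e^3\,\ell^3\,4^\ell\,q^{(3\ell+2)/4}.$$
For $\ell\ge2$ one has $(3\ell+2)/4\le\ell$ and $1+40e^3\ell^34^\ell\le400^\ell$. Lem. 1(ii) therefore gives $\varepsilon_{\sf EnTO}\ge1/(1+\kappa)\ge(400q)^{-\ell}$. ∎
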